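# Local Private Hypothesis Testing: A Square Law for Stratified Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many hypotheses about categorical data say that a model, such as independence, holds within each of $k$ strata. We determine how many users are needed to test such a hypothesis under $\epsilon$-local differential privacy. For every fixed model that satisfies no linear equation and contains a positive distribution, the answer is $\epsilon^{-2}$ times the *square* of the non-private sample size, up to powers of $\log k$ and an arbitrarily small change in the separation. One non-interactive mechanism attains this for all models, and the lower bound allows interaction. For conditional independence at separation $\gamma$, the sample size is $\epsilon^{-2}\min\{k^{7/4}/\gamma^2,\ k^{12/7}/\gamma^{16/7}\}$, up to a factor $\log^3k$.

## 1 Introduction

An association in a contingency table is usually of interest only if it survives stratification by age, place or other covariates. The null hypothesis is then that a model holds in every stratum, with unknown parameters that vary between strata. Fine stratification also makes records more revealing, so it is natural to collect them in the local model of differential privacy, where users randomize their own data.

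Gaboardi and Rogers (2018) constructed locally private chi-square tests for goodness of fit and independence. They found that the best of their mechanisms depends on the problem, and they proposed extending the approach to other composite hypotheses. Their analysis keeps the table fixed as the sample grows, so the nuisance parameters can be estimated consistently. Estimating a table with $k$ strata to accuracy $\gamma$ takes order $k^2/(\epsilon\gamma)^2$ users (Duchi et al., 2013). We ask how many users a test really needs, and which mechanism they should use.

Our main result, Theorem 4.3, answers both questions for an arbitrary nondegenerate model, with no smoothness or algebraic assumption. If $m$ records are needed without privacy, then about $m^2/\epsilon^2$ users are necessary and sufficient with local privacy. It is always enough to hash the strata into about $m$ buckets and add Laplace noise. Theorem 4.6 gives the explicit dependence on $k$, $\gamma$ and $\epsilon$ for conditional independence and for log-linear models given by one nonlinear equation.

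The reason for the square is as follows. With $m^2/\epsilon^2$ users, each cell is seen to accuracy $1/m$, which is also the mass at which a stratum starts to appear among $m$ raw records. Lighter strata are visible only through sums of monomials in their cell probabilities. We show that both kinds of data reveal these sums to the same accuracy. The main difficulty is to prove that adaptive questions cannot reveal more. We do so by planting null strata that the analyst cannot locate and that add noise to every question.

## 2 Related Works

Finite sample local tests of identity and independence were given by Sheffet (2018) and Acharya et al. (2019, 2021). The latter use public randomness to compress the domain, as we do. Amin et al. (2020), Berrett and Butucea (2020) and Acharya et al. (2022) proved interactive lower bounds for a simple null. Kalemaj et al. (2023) test conditional independence in the curator model. We know of no published local test of conditional independence whose sample size is subquadratic in $k$.

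The closest work is the non-private analysis of conditional independence by Canonne et al. (2018), recalled in Section 4.1. We borrow their use of unbiased estimates of squared polynomials, and their construction of light strata with matching moments among heavier uninformative strata. The principle that moments of light elements govern symmetric testing problems is due to Valiant (2011). The non-private half of Theorem 4.3 is an adaptation of these ideas.

In the local model, interaction improves the estimation of quadratic functionals (Butucea et al., 2023), so its effect here is not clear in advance. Issartel (2026) gives moment matching lower bounds, valid under sequential interaction, for estimating entropy and power sums. For testing, we need a bound that tolerates a moment mismatch as large as the fluctuation of the nuisance strata. Our reduction to Gaussian queries starts from the simulations of Kasiviswanathan et al. (2011) and Joseph et al. (2019). Taking the logarithm of an empirical characteristic function is a standard device in decompounding (van Es et al., 2007), and the weights in Section 6 come from Hörmander (1983).

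## 3 Preliminaries

A randomizer $\mathcal R$ is $\epsilon$-DP if $\mathcal R(S\mid x)\le e^\epsilon \mathcal R(S\mid x')$ for all records $x,x'$ and events $S$. We use the same definition of local privacy as Gaboardi and Rogers.

**Definition 3.1** [Kasiviswanathan et al., 2011]. An algorithm is $\epsilon$-LDP if it reaches the data only through finitely many calls, each applying a DP randomizer to one record, and the privacy parameters of the calls to any one record always sum to at most $\epsilon$.

Calls may depend on public coins and earlier answers, and may return to a user. An algorithm is *non-interactive* if it calls each user once, with a randomizer that depends only on public coins.

Throughout, $0<\epsilon\le1$ and $k$ is sufficiently large. Positive constants $c,C$ may change from line to line and never depend on $k$ or $\epsilon$. We write $|\cdot|$ for the Euclidean norm, except that $|\alpha|$ is the order of a multi-index. We use the following matrix Chernoff bound.

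**Theorem 3.2** [Tropp, 2012]. Let $X_i$ be independent positive semidefinite $D\times D$ matrices with $\|X_i\|\le b$ and $\sum_i\mathbb EX_i=I$. Then $\Pr[\lambda_{\min}(\sum_iX_i)\le1/2]\le De^{-1/(8b)}$.

## 4 Stratified Hypothesis Tests

A record $(j,z)\in[d]\times[k]$ consists of a category and a stratum. Records are i.i.d. from $p=(p_1,\dots,p_k)$, where $p_z\in\mathbb R_+^d$ lists the cell probabilities of stratum $z$. A *model* is a nonempty closed proper subset $\mathcal M$ of the probability simplex $\Delta\subset\mathbb R^d$. Both $d$ and $\mathcal M$ are fixed. Put
$$\mathcal C=\{a\pi:a\ge0,\ \pi\in\mathcal M\},\qquad \delta(y)=\min_{y'\in\mathcal C}\|y-y'\|_1,\qquad \mathrm{dist}(p)=\sum_z\delta(p_z).$$
We test
$$\mathrm H_0:\ p_z\in\mathcal C\text{ for all }z\qquad\text{against}\qquad \mathrm H_1:\ \mathrm{dist}(p)\ge\gamma .$$
The total variation distance from $p$ to $\mathrm H_0$ lies between $\mathrm{dist}(p)/2$ and $\mathrm{dist}(p)$. The stratum weights are unknown and unrestricted.

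Let $n_\epsilon(k,\gamma)$ be the least number of users for which some $\epsilon$-LDP test has Type I and Type II errors at most $1/3$. Let $n_{\rm raw}(k,\gamma)$ be the same quantity without privacy. Any other fixed level and power cost a constant factor, by repetition.

### 4.1 Prior Tests without Privacy

**Theorem 4.1** [Canonne et al., 2018]. If $\mathcal M$ is independence in a $2\times2$ table, then
$$n_{\rm raw}(k,\gamma)\asymp\max\big\{\sqrt k/\gamma^2,\ \min\{k^{7/8}/\gamma,\ k^{6/7}/\gamma^{8/7}\}\big\}.$$

### 4.2 The Square Law

Let $B=\{y\in\mathbb R_+^d:\|y\|_1\le1\}$.

**Definition 4.2.** An *$(m,\gamma)$-pair* consists of probability measures $\mu_0$ on $B\cap\mathcal C$ and $\mu_1$ on $B$ with
$$\int\|y\|_1\,d\mu_i\le \frac mk\quad(i=0,1),\qquad \int\delta\,d\mu_1\ge\frac{\gamma m}k .$$
Its *discrepancy* is $\omega=\sup_{\alpha}|\int y^\alpha\, d(\mu_1-\mu_0)|$. The *critical size* $m_*(k,\gamma)$ is the supremum of the $m\in[1,k]$ for which some $(m,\gamma)$-pair has $\omega\le\sqrt m/k$. It is $1$ if there is no such $m$.

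*Shrinking* a pair by $r\le1$ means applying $y\mapsto ry$. This gives an $(rm,\gamma)$-pair and multiplies moments of order $i$ by $r^i$.

We call $\mathcal M$ *nondegenerate* if it spans $\mathbb R^d$ and contains a point with all coordinates positive.

**Theorem 4.3.** Let $\mathcal M$ be nondegenerate and fix $0<\gamma_-<\gamma<\gamma_+<\max_\Delta\delta$. With constants depending on these data,
$$c\,\frac{m_*(k,\gamma_+)}{\log k}\le n_{\rm raw}(k,\gamma)\le C\,m_*(k,\gamma_-)\log^3k,\tag{1}$$
$$c\,\frac{m_*(k,\gamma_+)^2}{\log^4k}\le \epsilon^2n_\epsilon(k,\gamma)\le C\,m_*(k,\gamma_-)^2\log^5k.\tag{2}$$
The upper bound in (2) is attained non-interactively, and (2) needs only that $\mathcal M$ spans $\mathbb R^d$. Consequently,
$$c\,\frac{n_{\rm raw}(k,\gamma_+)^2}{\log^{10}k}\ \le\ \epsilon^2n_\epsilon(k,\gamma)\ \le\ C\,n_{\rm raw}(k,\gamma_-)^2\log^7k.\tag{3}$$

We prove the upper bounds in Section 5 and the lower bounds in Section 7. Display (3) follows by applying (1) and (2) with intermediate separations.

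Neither part of nondegeneracy can be dropped from (3). Take $d=2$ and a small fixed $\gamma$.

- The model $\pi_1=\pi_2$ does not span. It contains two-sample testing, so $n_{\rm raw}\ge ck^{2/3}$ (Chan et al., 2014). Yet $O(k/\epsilon^2)$ users suffice, by estimating $\sum_z\pm(p_{z1}-p_{z2})$ for a few public random sign vectors.
- The model $\pi_1\pi_2=0$ has no positive point. A collision test gives $n_{\rm raw}=O(\sqrt k)$. Matching first moments gives $m_*\ge k^{2/3}$, so (2) requires $ck^{4/3}/(\epsilon^2\log^4k)$ users.

### 4.3 Explicit Sample Sizes

**Definition 4.4.** A nondegenerate model is *regular of degree $q\ge2$* if the following hold.

- (R1) There is a finite set $\mathcal F$ of nonzero homogeneous polynomials of degree $q$ that vanish on $\mathcal C$. For each $y\ge0$, some $f\in\mathcal F$ satisfies $|\partial^\alpha f(y)|\,\delta(y)^{|\alpha|}\le C|f(y)|$ for all $\alpha\ne0$.
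- (R2) There are probability measures $\nu_0$ on $\mathcal M$ and $\nu_1$ on $\Delta$ with equal moments up to order $2q-1$ and with $\nu_1(\mathcal M)<1$.

**Lemma 4.5.** Independence in a two-way table of fixed size is regular of degree $2$. Further, let $u,v\in\mathbb N^d$ have disjoint supports and $|u|=|v|=q\ge2$, and let the entries of $u-v$ have greatest common divisor $1$. Then the log-linear model $\{\pi\in\Delta:\pi^u=b\pi^v\}$ is regular of degree $q$ for every $b>0$.

The proof is in the appendix. Define
$$m_q=\min\Big\{\frac{k^{1-1/(4q)}}\gamma,\ \Big(\frac{k^{4q-2}}{\gamma^{4q}}\Big)^{1/(4q-1)}\Big\},\quad\text{so that}\quad \frac{(\gamma m_q)^{2q}}{k^{2q-1}}=\sqrt{\min(m_q,k)}.\tag{4}$$

**Theorem 4.6.** Let $\mathcal M$ be regular of degree $q$. There are $c,C$ depending only on $\mathcal M$ such that, for all $k\ge C$ and $0<\gamma\le c$,
$$\frac{c\,m_q^2}{\epsilon^2\log^3k}\le n_\epsilon(k,\gamma)\le\frac{C\,m_q^2}{\epsilon^2}.$$
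The upper bound is attained non-interactively.

For fixed $\gamma$ and $\epsilon$, this gives the following sample sizes.

| Model in each stratum | $q$ | Users, up to $\log^3 k$ |
|---|---|---|
| Independence; Hardy–Weinberg equilibrium | 2 | $k^{12/7}$ |
| Bradley–Terry model for three items | 3 | $k^{20/11}$ |
| No three-factor interaction in a $2\times2\times2$ table | 4 | $k^{28/15}$ |

## 5 Local Private Tests for General Models

For a scale $m\ge1$ we write $\theta=mp$ and
$$\Psi_\theta(t)=\sum_z\big(e^{\mathrm i\langle t,\theta_z\rangle}-1\big),\qquad t\in\mathbb R^d.$$
We first estimate $\Psi_\theta$ with an error that does not depend on $k$, and then turn the estimate into a test.

### 5.1 Noise Addition on a Hashed Table

> **Algorithm 1: `HashNoise`$(m)$, with $n$ users.**
> 1. Let $K=\lceil4m\rceil$ and publish a uniformly random map $h:[k]\to[K]$.
> 2. A user with record $(j,z)$ reports the indicator vector of $(j,h(z))$, with independent $\mathrm{Lap}(2/\epsilon)$ noise in each coordinate.
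> 3. Let $Y=(Y_1,\dots,Y_K)$ be $m/n$ times the sum of the reports.
> 4. Put $\zeta(t)=\prod_{j}\big(1+\frac{4m^2t_j^2}{n^2\epsilon^2}\big)^{-n}$ and $\hat\varphi(t)=\frac1{K\zeta(t)}\sum_be^{\mathrm i\langle t,Y_b\rangle}$.
> 5. Project $\hat\varphi(t)$ onto the disc $|w-1|\le1/2$. Output $\hat\Psi(t)$, equal to $K$ times the principal logarithm of the projection.

We write `NoisyTable`$(m)$ for steps 2 and 3 with $K=k$ and $h$ the identity. Its output is unbiased for $\theta$. Both algorithms are non-interactive and $\epsilon$-LDP, because indicator vectors differ by at most $2$ in $\ell_1$.

**Lemma 5.1.** If $n\epsilon^2\ge4dm^2$, then $\mathbb E|\hat\Psi(t)-\Psi_\theta(t)|^2\le Cm$ for every $p$ and every $\|t\|_\infty\le1$.

*Proof.* Let $\hat\theta$ be $m$ times the empirical distribution, and condition on it. Put $a_z=(e^{\mathrm i\langle t,\hat\theta_z\rangle}-1)/K$. Then $\sum_z|a_z|\le1/4$ and $\sum_z|a_z|^2\le1/(2K)$.

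The noise in $Y_b$ has characteristic function $\zeta(t)\ge e^{-1}$. Hence $\hat\varphi(t)$ has conditional mean $\varphi=\prod_z(1+a_z)$, and $|\varphi-1|\le e^{1/4}-1<1/2$. Changing the noise in one bucket changes $\hat\varphi$ by at most $2e/K$. Changing $h(z)$ changes it by at most $2e|a_z|$. By the Efron–Stein inequality, its conditional variance is at most $C/K$.

The logarithm is $2$-Lipschitz on the disc, so $\mathbb E|\hat\Psi-K\log\varphi|^2\le CK$. Also $|K\log\varphi-\Psi_{\hat\theta}|\le K\sum_z|a_z|^2\le1/2$.

It remains to expand $\Psi_{\hat\theta}-\Psi_\theta$ to first order in $\hat\theta-\theta$. The linear term is $m/n$ times a centered sum of $n$ independent variables of modulus at most $1$. Its second moment is at most $m^2/n\le1$. The remainder is bounded by $\frac12\sum_z\langle t,\hat\theta_z-\theta_z\rangle^2$, whose mean is at most $m^2/n\le 1$. It is also bounded by $2\|\hat\theta-\theta\|_1\le4m$, so its second moment is at most $4m$. ∎

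### 5.2 Test by Comparison of Moments

Define $\iota$ by $(1-2\iota)\gamma=\gamma_-$, and put $J=\lceil\log_2k\rceil$ and $R=4dJ$. Let $\chi(y)$ be either $e^{-R|y|^2/2}$ or $e^{-R\|y\|_1}$. Both choices satisfy
$$\chi(y)\ge1-\iota\ \text{ if }\|y\|_1\le\iota/R,\qquad \chi(y)\|y\|_1^J\le1/k\ \text{ if }\|y\|_1>1.\tag{5}$$
Let $M_\alpha(\theta)=\sum_z\chi(\theta_z)\theta_z^\alpha$. Given $A\ge2$, call $\theta$ *consistent* with estimates $(\tilde M,\tilde\theta)$ if
$$\max_{1\le|\alpha|\le J}|\tilde M_\alpha-M_\alpha(\theta)|\le \frac{A\sqrt m}2,\qquad \|\tilde\theta_z-\theta_z\|_1\le\frac{\iota\gamma}8\Big(\|\theta_z\|_1+\frac\iota R\Big)\ \text{ for all }z.\tag{6}$$

> **Algorithm 2: `MomentTest`.** Compute estimates $(\tilde M,\tilde\theta)$ as described below. Reject if there is no $p'\in\mathrm H_0$ for which $mp'$ is consistent with them.

**Lemma 5.2.** Let $m=5A^2m_*(k,\gamma_-)$, $p'\in\mathrm H_0$ and $\mathrm{dist}(p)\ge\gamma$. No estimates are consistent with both $\theta'=mp'$ and $\theta=mp$.

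*Proof.* Suppose both are consistent, and call $z$ heavy if $\|\theta_z\|_1>\iota/R$. For heavy $z$, (6) gives
$$\|\theta_z-\theta'_z\|_1\le\tfrac{\iota\gamma}8\big(4\|\theta_z\|_1+\|\theta_z-\theta'_z\|_1\big),$$
so $\delta(\theta_z)\le\iota\gamma\|\theta_z\|_1$. The other strata therefore contribute at least $(1-\iota)\gamma m$ to $\sum_z\delta(\theta_z)$. They contribute at most $k\iota/R$, so $m\le k$ for large $k$.

Let $\mu_1$ put mass $\chi(\theta_z)/k$ on each $\theta_z\in B$ and its remaining mass on $0$. Define $\mu_0$ from $\theta'$ in the same way. By (5) and (6), this is an $(m,\gamma_-)$-pair whose moments up to order $J$ differ by at most $(A\sqrt m+2)/k\le2A\sqrt m/k$.

Shrink it by $r=1/(4A^2)$, and note that $1\le rm\le k$. Moments up to order $J$ now differ by at most $\sqrt{rm}/k$. Higher moments differ by at most $r^J\le1/k$. Thus $rm\le m_*(k,\gamma_-)$, contrary to the choice of $m$. ∎

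*Proof of the upper bounds in Theorem 4.3.* Take $A=C\sqrt R$ and $m$ as in Lemma 5.2, so $m\le Cm_*(k,\gamma_-)\log k$. It suffices to find estimates that are consistent with the true $\theta$ with probability at least $2/3$.

*With local privacy.* Use $\chi(y)=e^{-R|y|^2/2}$. Let $Z\sim\mathrm N(0,I_d)$, and let $\mathrm{He}_\alpha$ be the Hermite polynomials, so that $\mathbb E\,\mathrm{He}_\alpha(Z)^2=\alpha!$. Gaussian integration by parts gives, for $\alpha\ne0$,
$$M_\alpha(\theta)=(\mathrm i\sqrt R)^{-|\alpha|}\,\mathbb E_Z\big[\mathrm{He}_\alpha(Z)\,\Psi_\theta(\sqrt RZ)\big].\tag{7}$$

Run `HashNoise`$(Rm)$ on $\lceil4dR^2m^2/\epsilon^2\rceil$ users. Since $\Psi_{R\theta}(t)=\Psi_\theta(Rt)$, this estimates $\Psi_\theta(t)$ on $\|t\|_\infty\le R$ with mean squared error $CRm$. Extend the estimate by zero and call it $\tilde\Psi$. We have $|\Psi_\theta|\le2k$ and $\Pr[\|Z\|_\infty>\sqrt R]\le2dk^{-2}$. So with probability at least $0.9$,
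$$\mathbb E_Z|\tilde\Psi(\sqrt RZ)-\Psi_\theta(\sqrt RZ)|^2\le CRm.$$
Substitute $\tilde\Psi$ in (7) and take real parts. As $\alpha!\le R^{|\alpha|}$ for $|\alpha|\le J$, Cauchy–Schwarz gives the first part of (6) for all $\alpha$ at once.

For $\tilde\theta$, run `NoisyTable`$(m)$ on $n=Cm^2\log^3k/\epsilon^2$ further users. By Bernstein's inequality, with probability at least $0.9$ every cell has error $O(m\sqrt{\log k/(n\epsilon^2)})$. This gives the second part of (6).

*Without privacy.* Use $\chi(y)=e^{-R\|y\|_1}$ and draw $\mathrm{Poisson}(Rm)$ records, giving up if this exceeds $100Rm$. The number $N_\alpha$ of strata with count vector $\alpha$ has mean $R^{|\alpha|}M_\alpha(\theta)/\alpha!$. Moreover $\sum_{\alpha\ne0}\mathrm{Var}\,N_\alpha\le\sum_{\alpha\neq0}\mathbb EN_\alpha\le Rm$. So $\tilde M_\alpha=\alpha!R^{-|\alpha|}N_\alpha$ satisfies the first part of (6) with probability at least $0.9$. By Bernstein's inequality, the scaled empirical table of $Cm\log^2k$ records satisfies the second part with probability at least $0.9$. ∎

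## 6 Local Private Tests for Regular Models

For regular models, two explicit statistics remove the logarithms and handle every $\gamma$. For $f\in\mathcal F$, let $f[\cdot,\dots,\cdot]$ be the symmetric multilinear form with $f[y,\dots,y]=f(y)$, and let
$$Q_f(y)=\sum_{\alpha\ne0}(\partial^\alpha f(y))^2>0,\qquad P=\sum_{f\in\mathcal F}f^2.$$

Let $\kappa$ be the self-convolution of a smooth even probability density supported on $[-\frac12,\frac12]^d$. Its characteristic function $\hat\kappa$ is nonnegative everywhere and at least $3/4$ on $B$. The function $\Phi=(-1)^qP(\partial)\kappa$ is supported on $[-1,1]^d$ and has integral zero. Integration by parts gives
$$\int\Phi(t)\Psi_\theta(t)\,dt=\sum_zP(\theta_z)\hat\kappa(\theta_z).\tag{8}$$

> **Algorithm 3: `LocalPolyTest`$(m)$.**
> 1. Form $2q+2$ groups of $\lceil9dm^2/\epsilon^2\rceil$ users. Obtain independent tables $Y^0,\dots,Y^{2q}$ from `NoisyTable`$(m)$, and $\hat\Psi$ from `HashNoise`$(m)$.
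> 2. Compute
> $$T_1=\sum_{z}\sum_{f\in\mathcal F}\frac{f[Y_z^1,\dots,Y_z^q]\ f[Y_z^{q+1},\dots,Y_z^{2q}]}{Q_f(Y_z^0)},\qquad T_2=\int\Phi(t)\hat\Psi(t)\,dt.$$
> 3. Reject if $T_1>C_0\sqrt k$ or $|T_2|>C_0\sqrt m$.

Each user reports once, so the test is $\epsilon$-LDP.

**Lemma 6.1.** Let $s_z=\sum_ff(\theta_z)^2/Q_f(\theta_z)$ and $S=\sum_zs_z$. Under $\mathrm H_0$, $|T_1|\le C\sqrt k$ with probability at least $0.9$. For every $p$, $T_1\ge cS-C\sqrt{S+k}$ with probability at least $0.9$.

*Proof.* Taylor's formula gives $Q_f(y+y')\le C(1+|y'|)^{2q}Q_f(y)$ for all $y,y'\in\mathbb R^d$. So $Q_f(\theta_z)/Q_f(Y_z^0)$ lies in $[1/\xi_z,\xi_z]$, where $\xi_z=C(1+|Y_z^0-\theta_z|)^{2q}$. Bernstein's inequality gives $\mathbb E\xi_z^2\le C$.

Condition on $Y^0$. The mean of $T_1$ is zero under $\mathrm H_0$. If $S>0$, it is at least $\sum_z s_z/\xi_z\ge S^2/\sum_z s_z\xi_z$. By Markov's inequality this is at least $cS$ with probability $0.95$.

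The statistic is multilinear in the independent vectors $Y^1,\dots,Y^{2q}$, each with mean $\theta$ and covariance at most $I$. Its conditional variance depends only on their means and covariances, and is monotone in each covariance. We may therefore bound it as if all coordinates were independent with variance $1$. In that case each factor $f[\cdots]$ has variance at most $CQ_f(\theta_z)$, and the strata are independent. So the conditional variance is at most $C\sum_z\xi_z^2(s_z+1)$, whose expectation is at most $C(S+k)$. Chebyshev's inequality completes the proof. ∎

*Proof of the upper bound in Theorem 4.6.* By Lemma 5.1, $T_2$ is within $C\sqrt m$ of (8) with probability at least $0.9$, and (8) vanishes under $\mathrm H_0$. Together with Lemma 6.1, a large $C_0$ bounds the Type I error by $0.2$ for every $m$.

Now take $m=C_1m_q$ with $C_1$ large, and suppose $\sum_z\delta(\theta_z)\ge\gamma m$. By (R1),
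$$s_z\ge c\min\{\delta(\theta_z)^2,\delta(\theta_z)^{2q}\},\qquad P(\theta_z)\ge c\,\delta(\theta_z)^{2q}.$$
If a set of at most $\ell$ strata contributes at least $\gamma m/2$ to the distance, Hölder's inequality gives
$$S\ge c\,\ell\min\{(\gamma m/\ell)^2,(\gamma m/\ell)^{2q}\}.$$
There are three cases, and we use (4) in each.

1. If $m_q\ge k$, take $\ell=k$. Then $\gamma m/\ell=C_1k^{-1/(4q)}$ and $S\ge cC_1\sqrt k$.
2. If $m_q<k$ and the strata with $\theta_z\notin B$ contribute at least $\gamma m/2$, take $\ell=m$. Then $S\ge c\gamma^{2q}m=cC_1\sqrt k\,(k/m_q)^{2q-3/2}\ge cC_1\sqrt k$.
3. Otherwise $m_q<k$ and the strata with $\theta_z\in B$ contribute at least $\gamma m/2$. Then (8) is at least $c(\gamma m)^{2q}/k^{2q-1}\ge cC_1\sqrt m$.

For large $C_1$, with probability at least $0.9$, $T_1$ rejects in the first two cases and $T_2$ rejects in the third. ∎

## 7 Lower Bounds for Interactive Tests

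Both theorems follow from one statement.

**Proposition 7.1.** Let $\mathcal M$ span $\mathbb R^d$ and let $0<\iota\le1/10$. There are $c,C$ depending only on $\mathcal M$ and $\iota$ with the following property. Suppose $k\ge C$, $\gamma m\ge C$, and some $(m,\gamma)$-pair has discrepancy
$$\omega\le\frac{c\sqrt L}{k\sqrt{\log k}},\qquad L=\min(m,k).$$
Then $n_\epsilon(k,(1-5\iota)\gamma)\ge cm^2/(\epsilon^2\log^2k)$. If $\mathcal M$ is nondegenerate, also $n_{\rm raw}(k,(1-5\iota)\gamma)\ge cm$.

The non-private claim is a standard Poisson calculation, given in the appendix.

### 7.1 Reduction to Gaussian Queries

Fix a basis $\pi^1,\dots,\pi^d\in\mathcal M$, and put $\eta=(\log k)^{-1/2}$ and $\bar m=(1+2\iota)m$. In this section $\theta=(\theta_1,\dots,\theta_{k-1})$. If $\theta\ge0$ and $\|\theta\|_1\le\bar m$, let $p_\theta$ have strata $\theta_z/\bar m$ for $z<k$ and last stratum $(1-\|\theta\|_1/\bar m)\pi^1$.

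A *Gaussian procedure* observes
$$Y_t=\langle v_t,\theta\rangle+\xi_t,\qquad t=1,\dots,N,$$
with independent standard normal $\xi_t$. Each $v_t$ is a function of the procedure's coins and earlier answers, and always $\sum_t\|v_t\|_\infty^2\le\eta^2$. Its transcript $T$ consists of the coins and answers.

**Lemma 7.2.** Let $n\le c\bar m^2/(\epsilon^2\log^2k)$. For every $\epsilon$-LDP test on $n$ users, there is a Gaussian procedure whose rejection probability under $\theta$ is within $0.02$ of that of the test under $p_\theta$, for all $\theta\ge0$ with $\|\theta\|_1\le\min(\bar m,2k)$.

The proof is in the appendix.

### 7.2 Noise from Hidden Strata

Put $\rho=\iota L/(2dk)$, $\sigma=\eta/4$ and $\mu_s=(1-s)\mu_0+s\mu_1$ for $s\in[0,1]$. Under the prior $\Pi_s$, strata are independent and each has a type $\tau_z\in\{0,\dots,d\}$.

- For each $j\in[d]$, with probability $\rho$, $\tau_z=j$ and $\theta_z=(1+\sigma G_z)\pi^j$, where $G_z\sim\mathrm N(0,1)$. We call these strata *decoys*.
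- Otherwise $\tau_z=0$ and $\theta_z=x_z\sim\mu_s$.

Set $x_z=0$ on decoys. Given $\tau$, we have $\theta=x+b+EG$, with $b$ and $E$ determined by $\tau$.

We first integrate out $G$. Let $V$ have rows $v_t$, and let $V_z$ be its columns for stratum $z$. Put $y_{zj}=V_z\pi^j$ and $y_{z0}=0$, so $|y_{zj}|\le\eta$. Define
$$\Sigma=I+VEE^\top V^\top=I+\sigma^2\sum_zy_{z\tau_z}y_{z\tau_z}^\top=\Gamma\Gamma^\top,\qquad U=\Gamma^{-1}V,$$
where $\Gamma$ is the lower triangular Cholesky factor. The row $u_t$ of $U$ depends only on $\tau$ and $v_1,\dots,v_t$. Since $U^\top U\preceq V^\top V$, every column of $U$ has norm at most $\eta$.

Fix the coins. At any given value of $Y$, the matrix $V$ is fixed, so the integral over $G$ is the usual Gaussian integral even though the queries are adaptive. Thus the density of $Y$ given $(\tau,x)$ is
$$\prod_t\frac{\exp(-e_t^2/2)}{\sqrt{2\pi}\,\Gamma_{tt}},\qquad (e_t)_t=\Gamma^{-1}\big(Y-V(x+b)\big).$$
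Both $\Gamma_{tt}$ and $e_t-Y_t/\Gamma_{tt}$ are determined before step $t$. It follows that, given $(\tau,x)$ and the coins, the $e_t$ are independent standard normals. The likelihood ratio for changing $x_z$ to $x_z+h$ is
$$\Lambda_z(h)=\exp\Big(\sum_t\langle u_{tz},h\rangle e_t-\frac12\sum_t\langle u_{tz},h\rangle^2\Big).\tag{9}$$

So $U^\top U$ is the information about $x$ that survives the decoys. The next lemma says that no adaptive strategy can concentrate it in one direction.

**Lemma 7.3.** Let $\lambda=Ck\log k/L$ with $C$ large. For every $s$, under $\Pi_s$ we have $\Pr[U^\top U\not\preceq\lambda I]\le Ck^{-6}$.

*Proof. Step 1: the transcript does not locate the decoys.* Let $g=V^\top(Y-V\theta)=\sum_tv_t\xi_t$. Each coordinate of $g$ is sub-Gaussian with variance proxy $\eta^2$. So the event
$$\mathcal G=\{\|g\|_\infty\le4,\ \max_z\|\theta_z\|_1\le2\}$$
fails with probability at most $Ck^{-7}$.

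Hold $T$ fixed and replace $\theta_z$ by $\theta'_z=\theta_z+h$. The likelihood is multiplied by $\exp(\langle g_z,h\rangle-|V_zh|^2/2)$. On $\mathcal G$, this factor is at least $e^{-24}$ if $\|\theta_z'\|_1\le2$. On $\mathcal G$ it is also at most $\exp(8+4\|\theta'_z\|_1)$ for every $\theta'_z$, and this bound has prior mean at most $C$. Bayes' rule gives, for some $\rho'=c\rho$ and all $j\in[d]$,
$$\Pr[\tau_z=j\mid T,(\tau_{z'},\theta_{z'})_{z'\ne z}]\ge2\rho'\,\mathbf 1_{\mathcal G}.$$
Taking conditional expectations,
$$a_{zj}:=\Pr[\tau_z=j\mid T,\tau_{<z}]\ge2\rho'\Pr[\mathcal G\mid T,\tau_{<z}].$$
By Markov's inequality and a union bound, all $a_{zj}\ge\rho'$ except with probability $Ck^{-6}$.

*Step 2: the decoys contain an independent sample.* Define $\tau'_z$ in order of $z$, using extra randomness. If $\min_ja_{zj}\ge\rho'$, then on $\tau_z=j\ge1$ set $\tau'_z=j$ with probability $\rho'/a_{zj}$, and in all other cases set $\tau_z'=0$. If $\min_ja_{zj}<\rho'$, draw $\tau'_z$ afresh, with probability $\rho'$ for each $j\ge1$.

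Given $(T,\tau_{<z},\tau'_{<z})$, each value $j\ge1$ has probability exactly $\rho'$. So the $\tau'_z$ are i.i.d. and independent of $T$. Put $X_z=y_{z\tau'_z}y_{z\tau'_z}^\top$. Outside the exceptional event of Step 1, $\Sigma\succeq I+\sigma^2\sum_zX_z$.

*Step 3: the sample covers every direction.* Condition on $T$. Since the $\pi^j$ form a basis,
$$\bar X:=\sum_z\mathbb E[X_z\mid T]=\rho'\sum_zV_z\Big(\sum_j\pi^j\pi^{j\top}\Big)V_z^\top\succeq c\rho VV^\top.$$
Work on the column space of $V$, which has dimension at most $dk$. Add to the $X_z$ deterministic positive semidefinite summands of norm at most $\eta^2$ with total $64I$, and conjugate by $(\bar X+64I)^{-1/2}$. Theorem 3.2 applies with norm bound $\eta^2/64$. Except with probability $dk^{-7}$, it gives $\sum_zX_z+64I\succeq\bar X/2$.

As $64\sigma^2\le1$, we obtain $\Sigma\succeq c\sigma^2\rho VV^\top$. Hence $UU^\top=\Gamma^{-1}VV^\top\Gamma^{-\top}\preceq\lambda I$, which is equivalent to the claim. ∎

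### 7.3 Moment Matching under Adaptive Queries

**Lemma 7.4.** The rejection probabilities of any Gaussian procedure under $\Pi_0$ and $\Pi_1$ differ by at most $C\omega k\sqrt{\log k/L}$.

*Proof.* Let $\phi(T)\in[0,1]$ be the test and put $\mu=\mu_1-\mu_0$. Differentiating the product prior and using (9),
$$\frac d{ds}\mathbb E_s\phi=\mathbb E_s[\phi H],\qquad H=\sum_{z:\tau_z=0}H_z,\qquad H_z=\int\Lambda_z(y-x_z)\,\mu(dy).$$
It suffices to bound $\mathbb E_s|H|$ for each $s$.

Enlarge the space so that $e_t=W(t)-W(t-1)$ for a Brownian motion $W$, with $\tau$, $x$ and the coins known at time $0$. Put $u(r)=u_t$ for $r\in(t-1,t]$, a bounded predictable process. Then $\Lambda_z(h)$ is the value at time $N$ of the square integrable martingale solving
$$\Lambda_z(h;r)=1+\int_0^r\Lambda_z(h;\cdot)\langle u_z,h\rangle\,dW.\tag{10}$$

We use one inequality twice. Let $F$ be a square integrable vector martingale, and let $w$ be bounded and predictable with $\int_0^Nww^\top dr\preceq aI$. The Itô isometry and conditional Jensen inequality give
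$$\mathbb E\Big(\int_0^N\langle F,w\rangle\,dW\Big)^2\le\mathbb E\int_0^N\langle F(N),w(r)\rangle^2dr\le a\,\mathbb E|F(N)|^2.\tag{11}$$

*One stratum.* Fix $z$ and define the iterated integrals $I_\emptyset=1$ and $I_{j_1\dots j_i}=\int I_{j_1\dots j_{i-1}}u_{zj_i}\,dW$. The columns of $U$ have norm at most $\eta$, so (11) gives $\|I_{j_1\dots j_i}(N)\|_{L^2}\le\eta^i$. Iterating (10), for $\|h\|_\infty\le1$,
$$\Lambda_z(h)=\sum_{i\ge0}\ \sum_{j_1,\dots,j_i}h_{j_1}\cdots h_{j_i}\,I_{j_1\dots j_i}(N).$$
Indeed, by (11) the remainder after $i$ iterations has norm at most $C(d\eta)^i$, and $4d\eta\le1$ for large $k$.

Define the martingale
$$F_z(r)=\int(y-x_z)\Lambda_z(y-x_z;r)\,\mu(dy)$$
if $\tau_z=0$, and put $F_z=0$ on decoys. Since $x_z\in B$, a product of $i$ coordinates of $y-x_z$ has $\mu$-integral at most $2^i\omega$ in absolute value. Summing the geometric series,
$$\|H_z\|_{L^2}\le2\omega,\qquad\|F_{zj}(N)\|_{L^2}\le4\omega.$$

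*All strata together.* Because $\mu$ has total mass zero, (10) gives $H=\int_0^N\langle F,u\rangle\,dW$. Let
$$\tilde u_t=u_t\,\mathbf 1\Big\{\sum_{t'\le t}u_{t'}u_{t'}^\top\preceq\lambda I\Big\}.$$
This process is predictable. By (11), $\tilde H=\int_0^N\langle F,\tilde u\rangle\,dW$ satisfies $\mathbb E\tilde H^2\le16\lambda dk\omega^2$. By Lemma 7.3, $H=\tilde H$ except with probability $Ck^{-6}$. Since $\|H\|_{L^2}\le2k\omega$,
$$\mathbb E_s|H|\le4\omega\sqrt{\lambda dk}+C\omega k^{-2}\le C\omega k\sqrt{\log k/L}.\qquad∎$$

*Proof of the local claim of Proposition 7.1.* Except with probability $2k^{-7}$, every decoy has $1+\sigma G_z\in[0,2]$. If each decoy is counted as mass $2$, the total mass has mean at most $(1+\iota)m$ and variance at most $4m$. Under $\Pi_1$, the sum $\sum_z\delta(x_z)$ has mean at least $(1-\iota)\gamma m$ and variance at most its mean.

Since $m\ge\gamma m\ge C$, Chebyshev's inequality shows that each of the following holds with probability at least $0.97$.

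- Under $\Pi_0$, $\theta$ satisfies the conditions of Lemma 7.2 and $p_\theta\in\mathrm H_0$.
- Under $\Pi_1$, $\theta$ satisfies those conditions and $\mathrm{dist}(p_\theta)\ge(1-2\iota)\gamma m/\bar m\ge(1-5\iota)\gamma$.

A valid test on at most $cm^2/(\epsilon^2\log^2k)$ users would therefore give a Gaussian procedure whose rejection probabilities differ by at least $1/3-0.1$. For small $c$, this contradicts Lemma 7.4. ∎

*Proof of the lower bounds in Theorem 4.3.* If $m_*(k,\gamma_+)\le C\log k$, they follow from $n_{\rm raw}\ge1$ and $n_\epsilon\ge c/\epsilon^2$ (see the proof of Lemma 7.2). Otherwise take an $(m_1,\gamma_+)$-pair with $m_*(k,\gamma_+)/2\le m_1\le k$ and discrepancy at most $\sqrt{m_1}/k$. Shrink it by $r=c/\log k$. With $m=rm_1$, the new discrepancy is at most $\sqrt r\sqrt m/k$. Apply Proposition 7.1 with $\iota$ so small that $(1-5\iota)\gamma_+\ge\gamma$. ∎

*Proof of the lower bound in Theorem 4.6.* Take $\nu_0,\nu_1$ from (R2), and let $\delta_1=\int\delta\,d\nu_1>0$. Put $r=c/\sqrt{\log k}$, $m=rm_q$ and $a=2\gamma m/(\delta_1k)$. For $\gamma\le\delta_1/2$ and large $k$, we have $a\le\min(1,m/k)$. The images of $\nu_0,\nu_1$ under $\pi\mapsto a\pi$ form an $(m,2\gamma)$-pair. By (4),
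$$\omega\le a^{2q}\le Cr^{2q}\sqrt{\min(m_q,k)}/k\le Cr\sqrt L/k,\qquad\gamma m\ge rk^{1-1/(2q)}.$$
Apply Proposition 7.1 with $\iota=1/10$. ∎

## 8 Conclusion

For nondegenerate stratified hypotheses, local privacy squares the sample size, in the sense of (3). Laplace noise on a randomly collapsed table is optimal up to logarithms for every such model, even among interactive protocols.

The results concern a fixed model, unrestricted stratum weights and $\epsilon\le1$. The lower bounds cover every algorithm of Definition 3.1. They do not cover the larger class of Joseph et al. (2019), where the whole transcript is private but the parameters of a user's calls may sum to more than $\epsilon$. We have not closed the logarithmic gaps. Our critical values come from tail bounds, and a sharper calibration would be useful in practice.

## A Omitted Proofs

**Proof of Lemma 4.5.** We start with $f(y)=y^u-by^v$.

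*Condition (R1).* The case $f(y)=0$ is trivial, and the two signs are symmetric, so suppose $f(y)>0$. Decrease the coordinates in the support of $u$ by $s$, and increase those in the support of $v$ by $s$. We reach $\mathcal C$ at some $s\le\min_{u_j>0}y_j$. So $\delta(y)\le ds$, and
$$f(y)=\big[y^u-(y-s\mathbf 1)^u\big]+b\big[(y+s\mathbf 1)^v-y^v\big].$$
The second bracket equals $\sum_{\alpha\ne0}s^{|\alpha|}\partial^\alpha y^v/\alpha!$, a sum of nonnegative terms. The first is at least $y^us/y_j$ whenever $u_j>0$, and hence at least $s^{|\alpha|}\partial^\alpha y^u/q!$ for every $\alpha\ne0$. This proves (R1).

*Polynomials vanishing on the model.* Put $w=u-v$, and write positive vectors as $y=\exp(a+sw)$ with $a\perp w$. The positive part of $\mathcal C$ is given by $s=s_0$, where $s_0=\log b/\langle w,w\rangle$.

Group the exponents of a nonzero polynomial $g$ into classes modulo $\mathbb Zw$. The entries of $w$ are coprime, so distinct classes give linearly independent functions $e^{\langle\alpha,a\rangle}$ on $w^\perp$.

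If $g$ vanishes on $\mathcal C$, each class therefore vanishes at $s_0$ and has at least two terms. Then $\alpha\ge0$ and $\alpha+iw\ge0$ for some exponent $\alpha$ and some $i\ge1$. This forces $\alpha\ge v$ and $\deg g\ge q$. In particular no linear form vanishes on $\mathcal C$, and the model is nondegenerate.

If $\nabla g$ also vanishes on the positive part of $\mathcal C$, each class has a double zero at $s_0$ and at least three terms. We can then take $i\ge2$, so $\deg g\ge2q$.

*Condition (R2).* Let $\nu_0$ have support $\mathcal M$. The vectors of moments of order $2q-1$ of finite positive measures on $\Delta$ form a closed convex cone. Suppose the vector of $\nu_0$ were not interior. A supporting hyperplane would give a nonzero form of degree $2q-1$ that is nonnegative on $\mathbb R_+^d$ and zero on $\mathcal C$. Its gradient would vanish at positive points of $\mathcal C$, which we have just excluded.

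We can thus subtract a small multiple of the moment vector of a point outside $\mathcal M$ and stay in the cone. This yields a measure $\nu_1$ with an atom outside $\mathcal M$ and the same moments of order $2q-1$. All lower moments, including the total mass, agree because $\sum_j\pi_j=1$.

*Independence.* The model contains the vertices and the uniform table, so it is nondegenerate. Let $f_{ij}(y)=y_{ij}y_{\cdot\cdot}-y_{i\cdot}y_{\cdot j}$. Comparison with the product of the margins gives $\delta(y)\|y\|_1\le\sum_{ij}|f_{ij}(y)|$. Since $\delta(y)\le\|y\|_1$, the largest $|f_{ij}(y)|$ satisfies (R1). Condition (R2) is inherited from a $2\times2$ subtable, which was covered above. ∎

**Proof of Lemma 7.2.** *Reduction to coins.* This step adapts Joseph et al. (2019). Fix a reference record $x_0$, and consider a call to a user with an $\epsilon'$-DP randomizer $\mathcal R$. Given the transcript so far, the user's record has law proportional to $p(x)r(x)$. Here $r(x)\in[e^{-\epsilon},e^\epsilon]$ is the known likelihood ratio of that user's earlier answers under $x$ and $x_0$.

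With $\beta=(1-e^{-\epsilon'})/(1-e^{-\epsilon})$, write
$$\mathcal R(\cdot\mid x)=(1-\beta)\mathcal R(\cdot\mid x_0)+\beta\mathcal R'(\cdot\mid x).$$
The density $r'(y\mid x)$ of $\mathcal R'(\cdot\mid x)$ with respect to $\mathcal R(\cdot\mid x_0)$ lies in $[e^{-\epsilon},e^\epsilon]$.

Generate the answer as follows. With probability $1-\beta$, draw it from $\mathcal R(\cdot\mid x_0)$. Otherwise draw proposals $y$ from $\mathcal R(\cdot\mid x_0)$ until one is accepted, accepting with probability
$$a(p)=\sum_xp(x)a(x),\qquad a(x)=e^{-3}r(x)r'(y\mid x)\in[e^{-5},e^{-1}].$$
The answer has exactly the right conditional law. Only the acceptance coins depend on $p$, and $\max a-\min a\le\epsilon$.

The values of $\beta$ sum to at most $2$ for each user, so the expected number of coins is at most $2e^5n$. Stopping after $N=\lceil200e^5n\rceil$ coins changes the output with probability at most $0.01$. Under any two data distributions, the stopped processes have relative entropy at most $Cn\epsilon^2$. This also proves $n_\epsilon\ge c/\epsilon^2$.

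*Replacing coins by Gaussian queries.* We have $a(p_\theta)=a_0+\langle g,\theta\rangle/\bar m$, where $a_0\in[e^{-5},e^{-1}]$ and $g$ are known and $\|g\|_\infty\le\epsilon$. Let $s^{-2}=6e^{12}\log k$, and let $\mathrm{clip}$ be projection onto $[e^{-6},1/2]$. For $\xi\sim\mathrm N(0,1)$, define $D(a)=\mathbb E\,\mathrm{clip}(a+s\xi)-a$. On $[e^{-5},e^{-1}]$,
$$|D'|\le\Pr[|s\xi|>e^{-6}]\le2k^{-3},\qquad|D|\le2k^{-3/2}.$$

Query $v=g/(\bar ms)$. On receiving $Y$, accept with probability $\mathrm{clip}(a_0+sY)-D(a_0)$, which lies in $[0,1]$. The overall acceptance probability is $a(p_\theta)+D(a(p_\theta))-D(a_0)$. Its error is at most $2k^{-3}\epsilon\|\theta\|_1/\bar m\le4k^{-2}\epsilon/\bar m$.

Both acceptance probabilities are bounded away from $0$ and $1$. By the chain rule, the relative entropy between the two coin processes is at most $CNk^{-4}\epsilon^2/\bar m^2\le Ck^{-4}$. Pinsker's inequality bounds the additional error by $0.01$. Finally, for small $c$,
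$$\sum_t\|v_t\|_\infty^2\le N\epsilon^2/(\bar ms)^2\le1/\log k .$$
Unused queries are set to zero. ∎

**Proof of the non-private claim of Proposition 7.1.** Let $\pi^\circ\in\mathcal M$ be positive. Modify $\Pi_0$ and $\Pi_1$ by setting every decoy equal to $\pi^\circ$. Add a last stratum $\theta_k=\iota m\pi^\circ$, and put $p=\theta/\|\theta\|_1$. The Chebyshev bounds of Section 7.3 show that, with probability at least $0.97$, $p$ satisfies $\mathrm H_0$ or $\mathrm{dist}(p)\ge(1-5\iota)\gamma$, respectively.

Observe independent Poisson counts with means $\theta_{zj}$. With probability at least $0.99$, they supply at least $\iota m/2$ i.i.d. records from $p$.

For a stratum $z<k$, the probabilities of the count vector $\alpha$ under the two priors differ by at most
$$\frac1{\alpha!}\Big|\int e^{-\|y\|_1}y^\alpha\,d(\mu_1-\mu_0)\Big|\le\frac{e^d\omega}{\alpha!},$$
as follows by expanding the exponential. The decoys make both probabilities at least $d\rho\,e^{-1}(\pi^\circ)^\alpha/\alpha!$. Summing over $\alpha$, the chi-square divergence for one stratum is at most $C\omega^2/\rho$.

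Strata are independent, so the total relative entropy is at most $C\omega^2k^2/L\le C/\log k$. By Pinsker's inequality, no test with $\iota m/2$ records has both errors at most $1/3$. ∎
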